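# A Determinant Proof of Convergence for the Pattern Alternating Maximization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MissPA algorithm of Städler, Stekhoven and Bühlmann fits a multivariate normal model to incomplete data by running one regression per missingness pattern. Their main theorem says that, under a compactness assumption, its limit points are stationary for the observed log-likelihood. We give a short proof by matrix algebra. A single sum-of-squares identity shows that each step either lowers a ratio of determinants or changes nothing. Limit points are therefore fixed points, and fixed points solve the likelihood equation. The proof needs no surrogate functions, no Kullback-Leibler divergences and no compactness assumption.

## 1 Introduction and Motivation

With missing entries in the data matrix, the maximum likelihood estimator of a Gaussian covariance matrix rarely has a closed form. The classical remedy is the iteration of Orchard and Woodbury (1972), an instance of the EM algorithm (Dempster *et al.*, 1977). Städler, Stekhoven and Bühlmann (2014) introduced an alternative, *MissPA*, which visits the missingness patterns in turn and re-imputes each from a regression fitted to all other rows. Their Theorem 5.1 states that every limit point is stationary for the observed log-likelihood if a certain level set is compact. (We use the numbering of the arXiv version.)

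Their proof is the only one we know of. It attaches a different lower bound for the likelihood to each pattern and compares consecutive bounds through Kullback-Leibler divergences. It then sandwiches the values of the bounds and extracts limits from two successive cycles. An induction over the patterns, which relies on uniqueness of the limiting maximizers, identifies these limits. Finally, the divergences are differentiated.

Here we follow the imputations instead of the parameters. In these coordinates MissPA is coordinate descent on one explicit function, and monotonicity and uniqueness come from the same matrix identity. The proof consists of Proposition 4.1 and the three short paragraphs of Appendix A. It also gives a stronger theorem, since the compactness assumption is dropped.

Several ideas are borrowed. Up to an affine change, our function is the free energy of Neal and Hinton (1998) with the parameter maximized out. Browne *et al.* (2013) treat imputed values and their covariances as free variables. The closest recent work is that of Balanov *et al.* (2026, Proposition 3.4), who observe that optimizing one latent distribution in the profiled free energy amounts to integrating out that latent variable. Their Hartigan-EM refreshes all latent distributions after each update, so it is a different iteration from MissPA. The passage from strict descent to fixed points is the argument of Zangwill (1969), which Wu (1983) applied to EM. Our contribution is the direct determinant calculation for MissPA and the removal of the compactness assumption. No result from these works is used without proof.

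Section 2 fixes notation and Section 3 describes the algorithm. Section 4 contains the descent property and the theorem, and Section 5 discusses the hypotheses.

## 2 Setup

As in Städler *et al.* (2014), the rows of the $n\times p$ matrix $\mathbf X=(\mathbf X_{\rm obs},\mathbf X_{\rm mis})$ are modelled as independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The symbols $\succ$ and $\succeq$ refer to the usual order on symmetric matrices.

**Missingness Patterns.** Pattern $k=1,\dots,s$ consists of $n_k\ge1$ rows $\mathbf X^k$, with observed variables $o_k$ and missing variables $m_k$. We put $w_k=n_k/n$. The complete rows have cross-product matrix $T^0$, which is zero if there are none. An empty matrix has determinant one.

**Regression and Determinants.** Fix a partition $(o,m)$ of the variables. For a symmetric $p\times p$ matrix $A$ and an $|m|\times|o|$ matrix $B$, define the residual matrix
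$$A[B]=\begin{pmatrix}-B&I\end{pmatrix}\begin{pmatrix}A_{oo}&A_{om}\\A_{mo}&A_{mm}\end{pmatrix}\begin{pmatrix}-B^\top\\ I\end{pmatrix},$$
which is linear in $A$. For $A\succ0$ let $B_A=A_{mo}A_{oo}^{-1}$, so that $A[B_A]$ is the Schur complement of $A_{oo}$. Completing the square and block elimination give
$$A[B]=A[B_A]+(B-B_A)A_{oo}(B-B_A)^\top,\qquad \det A=\det A_{oo}\,\det A[B_A].\tag{1}$$
Under $\mathcal N(0,\Sigma)$ the law of $X_m$ given $X_o$ is $\mathcal N(B_\Sigma X_o,\Sigma[B_\Sigma])$. We call $(B_\Sigma,\Sigma[B_\Sigma])$ the *regression parameters* of $\Sigma$. Together with $\Sigma_{oo}$ they determine $\Sigma$.

We also use that $\log\det$ is strictly increasing and strictly concave on positive definite matrices. Both facts reduce to the scalar case by simultaneous diagonalization.

**The Likelihood Equation.** With $\Omega=\Sigma^{-1}$, the observed log-likelihood is
$$\ell(\Sigma;\mathbf X_{\rm obs})=\text{const}+\frac n2\log\det\Omega+\log\int e^{-\operatorname{tr}(\Omega\,\mathbf X^\top\mathbf X)/2}\,d\mathbf X_{\rm mis}.$$
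The integrand has Gaussian decay, locally uniformly in $\Omega$, so we may differentiate in $\Omega$ under the integral. The gradient is $\frac12\big(n\Sigma-\mathbb E_\Sigma[\mathbf X^\top\mathbf X\mid\mathbf X_{\rm obs}]\big)$. As inversion is a diffeomorphism, $\Sigma$ is stationary exactly when it solves the classical equation (Orchard and Woodbury, 1972)
$$n\Sigma=\mathbb E_\Sigma[\mathbf X^\top\mathbf X\mid\mathbf X_{\rm obs}].\tag{2}$$

## 3 Pattern Alternating Maximization

A *state* is a list $z=(Y_k,C_k)_{k=1}^s$, where $Y_k$ is an $n_k\times|m_k|$ matrix of imputed values and $C_k\succ0$ is an $|m_k|\times|m_k|$ residual covariance. The completed statistic of pattern $k$, in the block order $(o_k,m_k)$, is
$$\mathcal T^k=\begin{pmatrix}\mathbf X^k_{o_k}&Y_k\end{pmatrix}^{\!\top}\begin{pmatrix}\mathbf X^k_{o_k}&Y_k\end{pmatrix}+\begin{pmatrix}0&0\\0&n_kC_k\end{pmatrix}.\tag{3}$$
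This is the expectation of $(\mathbf X^k)^\top\mathbf X^k$ when the missing block has mean $Y_k$ and each of its rows has covariance $C_k$. Set
$$\mathcal T=T^0+\sum_{k=1}^s\mathcal T^k,\qquad \mathcal T^{-k}=\mathcal T-\mathcal T^k,\qquad S(z)=\mathcal T/n .$$
In this notation, Algorithm 1 of Städler *et al.* (2014) reads as follows.

---

**Algorithm 1: MissPA**

1. Start from a state $z^0$.
2. In cycle $r=1,2,\dots$, for $k=1,\dots,s$ and $(o,m)=(o_k,m_k)$:
   - **M-Step:** compute $\hat B=\mathcal T^{-k}_{mo}(\mathcal T^{-k}_{oo})^{-1}$ and $\hat C=\mathcal T^{-k}[\hat B]/(n-n_k)$.
   - **Partial E-Step:** replace $(Y_k,C_k)$ by $(\mathbf X^k_o\hat B^\top,\hat C)$.
3. After cycle $r$, the estimate $\Sigma_s^r$ is the matrix with marginal block $\mathcal T_{o_so_s}/n$ and with the regression parameters $(\hat B,\hat C)$ of step $s$.

---

Other initial guesses, such as zero imputation, are covered by counting from the end of the first cycle, when every block has been overwritten. We write $M_k$ for the update of pattern $k$, $M=M_s\circ\dots\circ M_1$ for a cycle, and $z^r=M^rz^0$.

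The update $M_k$ is defined, with $\hat C\succ0$, exactly when $\mathcal T^{-k}\succ0$. This condition does not depend on the state. Indeed, by (3), $v^\top\mathcal T^lv=0$ if and only if $v_{m_l}=0$ and $\mathbf X^l_{o_l}v_{o_l}=0$, so the kernel of $\mathcal T^{-k}$ is determined by the data. Thus, whenever MissPA can be run at all, we have $\mathcal T\succeq\mathcal T^{-k}\succ0$ at every state, $0<w_k<1$, and each $M_k$ is a continuous map from states to states.

## 4 Theory

**A Single Objective Function.** For a state $z$ define
$$V(z)=\log\det S(z)-\sum_{k=1}^s w_k\log\det C_k .$$

**Proposition 4.1.** *Let $z$ be a state, and let $(\hat B,\hat C)$ be the result of the M-Step for pattern $k$. Then:*

*(a) the regression parameters of $S(M_kz)$ for the partition $(o_k,m_k)$ are $(\hat B,\hat C)$;*

*(b) $V(M_kz)<V(z)$ unless $M_kz=z$.*

**Proof.** Write $(o,m)=(o_k,m_k)$, $S=S(z)$ and $S'=S(M_kz)$. Apply (1) to $\mathcal T^{-k}$ and (3) to $\mathcal T^k$. Adding the results gives, for every $B$,
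$$nS[B]=(n-n_k)\hat C+n_kC_k+(B-\hat B)\mathcal T^{-k}_{oo}(B-\hat B)^\top+(Y_k-\mathbf X^k_oB^\top)^\top(Y_k-\mathbf X^k_oB^\top).\tag{4}$$
The last two terms are positive semidefinite.

The update leaves $\mathcal T^{-k}$ unchanged, and hence also $\hat B$ and $\hat C$. So (4) at the state $M_kz$ gives $S'[B]\succeq\hat C=S'[\hat B]$ for all $B$. By (1), the only minimizer of $S'[\,\cdot\,]$ is $B_{S'}$. This proves (a).

Since $S'_{oo}=S_{oo}$, part (a) and the determinant formula in (1) yield
$$V(z)-V(M_kz)=\log\det S[B_S]-(1-w_k)\log\det\hat C-w_k\log\det C_k .$$
This is nonnegative, because (4) at $B=B_S$ and concavity give
$$\log\det S[B_S]\ \ge\ \log\det\big((1-w_k)\hat C+w_kC_k\big)\ \ge\ (1-w_k)\log\det\hat C+w_k\log\det C_k .$$
Equality on the left forces the last two terms of (4) to vanish, so that $B_S=\hat B$ and $Y_k=\mathbf X^k_o\hat B^\top$. Equality on the right forces $C_k=\hat C$. Together these say that $M_kz=z$. $\square$

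**Stationarity of Limit Points.** By (a), the estimate after cycle $r\ge1$ is simply $\Sigma^r_s=S(z^r)$. By (b), the states can accumulate only at fixed points. This leads to the main result, whose proof is in Appendix A.

**Theorem 4.1.** *Let $\{\Sigma_s^r\}_{r\ge1}$ be generated by MissPA. Every limit point $\bar\Sigma$ of this sequence in the parameter space $\{\Sigma\succ0\}$ is stationary for $\ell(\,\cdot\,;\mathbf X_{\rm obs})$.*

Städler *et al.* (2014) state their theorem for a second description of the same iterates, and assume that a level set $\mathcal K$ is compact. Appendix B translates their notation and checks that Theorem 4.1 contains their statement.

## 5 Discussion and Extensions

Identity (4) compares two regressions, one within a pattern and one outside it. The pooled residual covariance is at least the weighted mean of the two separate ones, and MissPA makes progress unless the two fits agree. This one fact replaces the lower bounds, their comparison and the uniqueness argument of the original proof.

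Dropping the compactness assumption has real content. The function that defines $\mathcal K$ depends on $\Sigma_l$, $l<s$, only through its regression parameters for pattern $l$, so the block $(\Sigma_l)_{o_lo_l}$ is free. Read literally, $\mathcal K$ is therefore unbounded as soon as $o_l\neq\emptyset$ for some $l<s$. What the original argument uses is that all iterates stay in a compact set of positive definite matrices. Theorem 4.1 needs neither form of the assumption.

The function $V$ also gives a checkable condition for limit points to exist. Suppose that the $n_0$ complete rows span $\mathbb R^p$. Then $\mathcal T^{-k}\succeq T^0\succ0$, so MissPA is defined, and $S\succeq\varepsilon I$ at all states for some $\varepsilon>0$. By (4) we have $w_kC_k\preceq S[B_S]$, so (1) gives $\det C_k\le c\det S$ with $c$ depending only on the data. Hence
$$V\ge(n_0/n)\log\det S-\text{const}.$$
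Along the iteration, $\det S$ is thus bounded above while the eigenvalues of $S$ are bounded below. The estimates stay in a compact set of positive definite matrices, and by Theorem 4.1 their distance to the set of stationary points tends to zero.

Like the original theorem, ours concerns limit points of the unpenalized algorithm. It makes no claim about global maximality or about the Lasso variant.

## A Proof of Theorem 4.1

**Proof.** Let $S(z^{r_j})\to\bar\Sigma\succ0$. By (3), $\operatorname{tr}\mathcal T\ge\sum_k(\|Y_k\|_F^2+n_k\operatorname{tr}C_k)$, so the states $z^{r_j}$ are bounded. Passing to a subsequence, we may assume $z^{r_j}\to\bar z=(\bar Y_k,\bar C_k)_{k=1}^s$ with $\bar C_k\succeq0$. In the limit, the inequality $V(z^{r_j})\le V(z^0)$ gives
$$\prod_k(\det\bar C_k)^{w_k}\ \ge\ e^{-V(z^0)}\det\bar\Sigma\ >\ 0 .$$
Hence $\bar z$ is a state, and $S(\bar z)=\bar\Sigma$.

The sequence $V(z^r)$ is nonincreasing and a subsequence tends to $V(\bar z)$, so the whole sequence does. By continuity,
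$$V(M\bar z)=\lim_jV(z^{r_j+1})=V(\bar z).$$
In a cycle started at $\bar z$, the first step to change the state would strictly lower $V$, and no later step could raise it, by Proposition 4.1(b). Therefore $M_k\bar z=\bar z$ for every $k$.

Proposition 4.1(a) now shows that $\bar Y_k$ and $\bar C_k$ are the conditional mean and covariance, under $S(\bar z)=\bar\Sigma$, of the missing values in pattern $k$. Summing (3) over the patterns and adding $T^0$, we get
$$n\bar\Sigma=\mathcal T(\bar z)=\mathbb E_{\bar\Sigma}[\mathbf X^\top\mathbf X\mid\mathbf X_{\rm obs}],$$
which is the likelihood equation (2). $\square$

## B The Original Formulation

This appendix plays no part in the proof of Theorem 4.1.

**The Iterates.** In Section 5.1 of Städler *et al.* (2014), the algorithm stores positive definite matrices $\Sigma_1,\dots,\Sigma_s$. Step $k$ replaces $\Sigma_k$ by the maximizer of
$$\mathcal F_k[\Sigma\,\|\,\{\Sigma_l\}_{l\ne k}]=\log\mathrm P_\Sigma(\mathbf X^0)+\log\mathrm P_\Sigma(\mathbf X^k_{o_k})+\sum_{l\ne k}\big(\mathbb E_{\Sigma_l}[\log\mathrm P_\Sigma(\mathbf X^l)\mid\mathbf X^l_{o_l}]+\mathcal H_l\big).$$
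Here $\mathrm P_\Sigma$ is the Gaussian density and $\mathcal H_l$ is the entropy of $\mathbf X^l_{m_l}$ given $\mathbf X^l_{o_l}$ under $\Sigma_l$. We have displayed the term for the complete rows $\mathbf X^0$, which is implicit there.

Let $z$ be the state whose $l$th block holds the conditional mean and covariance under $\Sigma_l$. Parametrize $\Sigma$ by $\Sigma_{oo}$ and its regression parameters $(B,C)$ for $(o,m)=(o_k,m_k)$. Up to a term free of $\Sigma$,
$$-2\mathcal F_k=n\log\det\Sigma_{oo}+\operatorname{tr}(\Sigma_{oo}^{-1}\mathcal T_{oo})+(n-n_k)\log\det C+\operatorname{tr}(C^{-1}\mathcal T^{-k}[B]).$$
If $\mathcal T^{-k}$ is singular, this expression has a flat direction or is unbounded below, so neither description defines a step. If $\mathcal T^{-k}\succ0$, its unique minimizer is $(\mathcal T_{oo}/n,\hat B,\hat C)$. This follows from (1) and the standard fact that $a\log\det C+\operatorname{tr}(C^{-1}A)$ is uniquely minimized at $C=A/a$ when $a>0$ and $A\succ0$. The step therefore takes $z$ to $M_kz$, and the two descriptions produce the same $\Sigma_s^r$ for all $r\ge1$.

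**The Level Set.** The set $\mathcal K$ consists of the tuples of positive definite matrices at which $\mathcal F_s[\Sigma_s\|\Sigma_1,\dots,\Sigma_{s-1}]$ is at least its initial value. We have $\mathcal H_l=\frac{n_l}2\log\det C_l+\text{const}$ and $\log\mathrm P_{\Sigma_s}(\mathbf X^s_{o_s})=\mathbb E_{\Sigma_s}[\log\mathrm P_{\Sigma_s}(\mathbf X^s)\mid\mathbf X^s_{o_s}]+\mathcal H_s$. Hence, for a constant $c_0$,
$$-2\mathcal F_s+c_0=n\log\det\Sigma_s+\operatorname{tr}(\Sigma_s^{-1}\mathcal T)-np-\sum_ln_l\log\det C_l\ \ge\ nV(z),$$
with equality when $\Sigma_s=S(z)$. Equality holds after every cycle, and $V(z^r)\le V(z^0)$, so all iterates lie in $\mathcal K$. If $\mathcal K$ is compact, every limit point of $\{\Sigma_s^r\}$ is thus positive definite, and Theorem 4.1 applies to it. This is their Theorem 5.1.
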